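# The Price of Partial Observation in Admission Control of Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that sees only the arrivals to and departures from a Jackson network can learn the best admission threshold on the total number of jobs. We compare this threshold with the optimal policy of a controller that knows the network and sees every queue.

In every single-server Jackson network, the best threshold is optimal up to a universal constant factor. With $M\ge2$ bottleneck stations, the factor is $1+O((\log M/M)^{1/5})$, uniformly in the topology, the rates, the costs and the capacity. For general networks, including multi-server ones, we prove a factor $1+\eta$ plus an additive term whose order is optimal for small fixed $\eta$. A black-box learner reaches this last guarantee in polynomial time.

These results follow from a lower bound that holds for all feedback policies: up to a small change of load and an additive constant independent of the network, no controller keeps fewer jobs in the system than Jackson's formula predicts.

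## 1 Introduction

A regret bound is only as informative as its benchmark. In a fully observed Markov Decision Process (MDP), the benchmark is the optimal policy. Under partial observation that policy cannot be implemented, so it is often replaced by the best member of a simple class.

Anselmi, Gaujal and Rebuffi [1] asked whether the optimal policy of an MDP can be learned efficiently when its state is partially observed. They studied admission control in an unknown Jackson network of which only arrivals and departures are visible. Their algorithm, UCRL-M, has a regret bound of order $\tilde O(\sqrt T)$ against the best policy that depends only on the current number of jobs. The gap between this benchmark and the optimum of the MDP is not bounded there, and it is paid at every time step. This leaves the following question: *how much is lost by not seeing inside the network?*

### 1.1 Learning and control under partial observation

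For average-reward partially observable MDPs, sublinear regret has been obtained against memoryless policies [2] and against belief-based policies [3, 4]. These works assume that the hidden states can be statistically identified from the observations. They make no comparison with a controller that sees the state. Learning results for admission to a single station [5, 6] do use the true optimum, because there the number of jobs is the state.

In Jackson networks, threshold (or window) control is optimal among rules based on the total number of jobs [7, 8]. With full information, the optimal policy depends on all queue lengths, and the classical results describe its monotonicity [9]. Comte and Moyal [10] optimize and learn within a larger class of product-form policies, and compare it with the true optimum on a small example.

The closest guarantees we know of are the constant-factor bounds for static pricing at a *single station*, due to Besbes, Elmachtoub and Sun [11] and to Bergquist and Elmachtoub [12]. Two further results suggest that control should lose its power in large systems. Constant orders are asymptotically optimal in lost-sales inventory models with long lead times [13]. A stationary ergodic input, independent of the services, becomes Poisson along a long line of identical exponential queues [14]. We know of no earlier bound that covers feedback policies uniformly over networks.

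### 1.2 Contribution and methodology

Our main result, Theorem 5.1, bounds the cost of the best threshold by the full-information optimum. It requires no stability or mixing assumption. The relative loss vanishes as the bottleneck is replicated, so a one-parameter black-box policy asymptotically solves an MDP with exponentially many states. The same bound shows that remembering past arrivals and departures, however cleverly, gains little.

The difficulty is that feedback destroys the product form and correlates the input with the service noise. We show that a controller can exploit this correlation only to the extent of the *entropy* of a coarse description of its past admissions. We then show that this entropy is bounded by a constant, however many time scales the network has. The link between entropy and cost is a concentration inequality for the transient population that holds in every Jackson network.

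### 1.3 Organization

Section 2 describes the network, and Section 3 the two MDPs that we compare. Section 4 gives a learning algorithm. Section 5 states the main results and outlines their proof. Section 6 discusses tightness, and Section 7 concludes. The proofs are in the appendices.

## 2 Admission control in a queueing network

The network has stations $1,\dots,N$. Station $i$ completes services at rate $\mu_i(n)$ when it holds $n$ jobs. Each $\mu_i$ is nondecreasing and concave, with $\mu_i(0)=0<\mu_i(1)$. This covers single-server, multi-server and infinite-server stations.

The routing matrix $P=(P_{ij})_{0\le i,j\le N}$ is stochastic and irreducible. Index $0$ is the outside, and $P_{00}=0$. The visit ratios solve $v=vP$ with $v_0=1$. We write $X_t\in\mathbb N^N$ for the state and $|X_t|$ for the number of jobs.

Let $L(\theta)$ be the stationary mean number of jobs when the network is fed by an uncontrolled Poisson stream of rate $\theta$. We set $L(\theta)=\infty$ if this system is unstable, and $L(\theta)=0$ for $\theta\le0$. By the product form, $L$ is nondecreasing and continuous as a map into $[0,\infty]$.

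The network is *single-server* if $\mu_i(n)=\mu_i\mathbf 1_{n>0}$ for all $i$. In that case put $d_i=v_i/\mu_i$, so that in the stable range
$$L(\theta)=\sum_{i=1}^N\frac{\theta d_i}{1-\theta d_i}.\tag{1}$$
A *bottleneck* is a station with $d_i=d_{\max}:=\max_jd_j$.

### 2.1 Problem formulation

Jobs arrive as a Poisson process of rate $\lambda$. Each is admitted or rejected on arrival, before its first station is drawn. At most $S\ge1$ jobs may be present. A rejection costs $\gamma_{\rm r}>0$, and each job present costs $\gamma_{\rm h}>0$ per unit time. The objective is the long-run average cost.

The learner knows $S$, $\gamma_{\rm r}$ and $\gamma_{\rm h}$. It observes only arrivals and departures.

### 2.2 Motivating applications

The motivation in [1] is the concurrency limit of cloud platforms, whose tiers consist of many replicated servers. In that setting our question is whether monitoring the individual servers would improve admission decisions.

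In manufacturing, the CONWIP rule [15] holds the total work in process constant. There the question is whether a release rule that watches every machine can do much better.

## 3 MDP model

### 3.1 Original MDP

The state space is $\{x\in\mathbb N^N:|x|\le S\}$. A policy $\pi$ assigns to each state the action $1$ (admit) or $0$ (reject), with $\pi(x)=0$ when $|x|=S$. The empty state is reachable from every state, so each policy has a unique stationary law.

Let $\ell^\pi$ be the mean number of jobs and $r^\pi$ the rejection rate. Define
$$c^*=\min_\pi\,(\gamma_{\rm h}\ell^\pi+\gamma_{\rm r}r^\pi).$$
No history-dependent or randomized controller has a smaller average cost [16].

### 3.2 Aggregated model

Let $\bar\mu(s)$ be the throughput of the closed network with $s$ jobs, in which each departure is replaced at once. This function is nondecreasing and concave [17], with $\bar\mu(0)=0$. Put
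$$w_s=\prod_{k=1}^s\frac{\lambda}{\bar\mu(k)},\qquad W_K=\sum_{s=0}^Kw_s.$$

*Threshold $K$* admits a job if and only if $|x|<K$. By Norton's theorem [18], the stationary law of $|X|$ under this policy is $(w_s/W_K)_{s\le K}$. We write $\ell_K$ for its mean, $r_K$ for the rejection rate and
$$\theta_K=\lambda-r_K=\sum_{s\le K}\frac{w_s}{W_K}\bar\mu(s)=\lambda\frac{W_{K-1}}{W_K}\tag{2}$$
for the throughput, with $W_{-1}=0$.

A deterministic policy that depends only on $|x|$ acts as a threshold on its recurrent class. The benchmark of [1] is therefore
$$c^{\rm thr}=\min_{0\le K\le S}(\gamma_{\rm h}\ell_K+\gamma_{\rm r}r_K).$$

### 3.3 Comparison between both MDPs

Let $c^{\rm obs}$ be the optimal cost of a controller that knows the network and the whole history of arrivals and departures. Then $c^*\le c^{\rm obs}\le c^{\rm thr}$.

The next lemma, proved in Appendix D, reduces the comparison of the two extremes to a statement about $L$.

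**Lemma 3.1.** *For every policy $\pi$ and every $\theta\in[0,\lambda]$,*
$$c^{\rm thr}\le\gamma_{\rm h}L(\theta)+\gamma_{\rm r}\max\{r^\pi,\lambda-\theta\}.$$

## 4 Learning algorithm

Our results apply to any algorithm that learns the best threshold. To obtain a self-contained finite-time statement, we use an explore-then-commit rule. We have not optimized its dependence on $T$.

**Algorithm 1** (trial length $T_0$, network initially empty).

1. For $K=1,\dots,S$, run threshold $K$ for time $T_0$ and record the number $a_K$ of admissions. Then reject all jobs until the network is empty.
2. Set $a_0=0$. From then on, use a threshold $\hat K$ that maximizes $\gamma_{\rm r}a_K/T_0-\gamma_{\rm h}K$.

Let $\tau$ be the largest expected time that a lone job needs to leave the network, over all starting stations. Let ${\rm Cost}(T)$ be the cost incurred up to time $T$.

**Proposition 4.1.** *For $T\ge1$ and $T_0=T^{2/3}$,*
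$$\mathbb E\,{\rm Cost}(T)\le T\big(c^{\rm thr}+2\sqrt{\lambda\gamma_{\rm r}\gamma_{\rm h}}\big)+C_{\rm LO}T^{2/3},$$
*where $C_{\rm LO}$ is bounded by a universal polynomial in $S,\lambda,\tau,\gamma_{\rm r},\gamma_{\rm h}$.*

The proof is in Appendix D.

## 5 The price of partial observation

### 5.1 Main result

**Theorem 5.1.** *There is a universal constant $C$ such that the following hold for all $\lambda,\gamma_{\rm r},\gamma_{\rm h}$ and $S$.*

*(i) In every single-server network with $M$ bottlenecks,*
$$c^{\rm thr}\le\Big(1+C\Big(\frac{\log 2M}{M}\Big)^{1/5}\Big)\,c^*.$$

*(ii) In every network of Section 2, for every $\eta\in(0,1]$,*
$$c^{\rm thr}\le(1+\eta)\,c^*+\frac C\eta\sqrt{\lambda\gamma_{\rm r}\gamma_{\rm h}\log(2/\eta)}.$$

Since $M\ge1$, part (i) gives one constant factor for all single-server networks. In a multi-tier network with $n$ identical and equally loaded servers per tier, $M\ge n$. The ratio then tends to $1$, however the other parameters scale with $n$.

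Part (ii) needs no ties between stations. It gives $c^{\rm thr}/c^*\to1$ whenever $c^*/\sqrt{\lambda\gamma_{\rm r}\gamma_{\rm h}}\to\infty$. To interpret this condition, let $\tau_0=\sum_iv_i/\mu_i(1)$ be the mean sojourn time of a lone job. Little's law gives $c^*\ge\lambda\min\{\gamma_{\rm r},\gamma_{\rm h}\tau_0\}$. So if $\gamma_{\rm r}$ is comparable to $\gamma_{\rm h}\tau_0$, it suffices that the offered load $\lambda\tau_0$ tends to infinity.

Theorem 5.1 follows from a bound in which costs play no role. Call an input *non-anticipating* if each admission is decided from the past of the system and from independent randomness, before the job's first station is drawn.

**Theorem 5.2.** *There is a universal constant $C_0$ such that, with $h(\eta)=C_0\eta^{-2}\log(2/\eta)$, the following hold in every network for all $\varepsilon,\eta\in(0,1]$.*

*(a) Every admission policy $\pi$ satisfies*
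$$\ell^\pi\ge L\big((1-\varepsilon)\lambda-(1+\eta)r^\pi\big)-h(\eta)/\varepsilon.$$

*(b) Consider any non-anticipating input, not necessarily selected from a Poisson stream. Suppose that the state and the admissions are jointly stationary, with admission rate $\theta\in(0,\infty)$. Then the mean number of jobs $\ell$ satisfies*
$$\ell\ge L\big((1-\eta)\theta\big)-h(\eta)/\eta.$$

**Corollary 5.3.**

*(a) Algorithm 1 satisfies, for every $\eta\in(0,1]$,*
$$\mathbb E\,{\rm Cost}(T)\le T\Big((1+\eta)c^*+\frac{C+3}\eta\sqrt{\lambda\gamma_{\rm r}\gamma_{\rm h}\log(2/\eta)}\Big)+C_{\rm LO}T^{2/3}.$$
*Moreover, the long-run cost of any learner with sublinear regret against $c^{\rm thr}$ obeys the bounds of Theorem 5.1.*

*(b) Suppose that a release rule as in Theorem 5.2(b) has throughput $\theta$ and mean work in process $\ell<\infty$. Then CONWIP with $\lceil\ell+h(\eta)/\eta\rceil$ jobs has throughput at least $(1-\eta)\theta$.*

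*Proof.* Part (a) combines Theorem 5.1 and Proposition 4.1. For (b), put $\theta'=(1-\eta)\theta$. Theorem 5.2(b) gives $L(\theta')\le\ell+h(\eta)/\eta$. In the open network with Poisson rate $\theta'$, Jensen's inequality gives $\theta'=\mathbb E\bar\mu(|X|)\le\bar\mu(\lceil L(\theta')\rceil)$. ∎

### 5.2 Outline of the proof

Fix a time $t$, and let $B(u)$ be the number of admissions during the last $u$ time units. Let $\bar F(m)$ be the mean population at time $t$ under Poisson input with a deterministic intensity measure $m$.

1. Under such an input, the population has an exponential lower tail below $\bar F(\zeta m)$, at a rate that depends only on $\zeta<1$ (Lemma B.3).
2. The same tail bound holds under any feedback controller, up to the amount by which $B$ lags behind $m$ (Lemma B.4).
3. The whole curve $B$ can be approximated from below by a random curve of bounded entropy (Lemma C.1).
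4. Choosing $m$ according to this curve costs only its entropy. Convexity of $\bar F$ (Lemma B.2) then replaces the random intensity by its mean, which dominates a constant rate.

Letting $t\to\infty$ gives Theorem 5.2, and Lemma 3.1 turns it into Theorem 5.1.

## 6 Tightness of the bounds

The additive term in Theorem 5.1(ii) has the right order, and the ratio in (i) can exceed $1$.

**Proposition 6.1.** *Let $\lambda=\gamma_{\rm h}=1$ and $\gamma_{\rm r}=R\to\infty$. There are single-server networks with two stations, and capacities $S$, such that*
$$c^{\rm thr}=(2+o(1))\sqrt{4R/3},\qquad c^*\le(2+o(1))\sqrt{21R/16}.$$
*In particular, $c^{\rm thr}-(1+\eta)c^*=\Omega(\sqrt{\lambda\gamma_{\rm r}\gamma_{\rm h}})$ for $\eta\le1/200$.*

*Proof.* Take $S\ge R$. Jobs enter station 1, which has rate $1$. With probability $p$ they then visit station 2, which has rate $p$, before leaving. Thus $d_1=d_2=1$ and $w_s=s+1$. Hence $\ell_K=2K/3$ and $r_K=2/(K+2)$ for every $p$, which gives $c^{\rm thr}$.

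Now admit if and only if $2x_1+x_2<K$, and let $p\to0$ with $K$ fixed. The two time scales of this finite chain separate. Given $y=K-x_2$, the coordinate $x_1$ becomes uniform on $\{0,\dots,k\}$, where $k=\lceil y/2\rceil$. On the slow scale, $x_2$ has birth rate $k/(k+1)$ and death rate $1$.

The limiting law of $y\in\{0,\dots,K\}$ is therefore proportional to $\prod_{l=1}^y(1+1/\lceil l/2\rceil)\sim y^2/4$. As $K\to\infty$, the mean population is $\mathbb E[K-y+k/2]\sim7K/16$, and the rejection rate is $\mathbb E[1/(k+1)]\sim3/K$. For each $R$, choose the best $K$ and then $p$ small enough. The last claim follows from $\sqrt{64/63}>1.005$. ∎

## 7 Conclusion

In single-server Jackson networks, seeing every queue improves on the best threshold by at most a constant factor. In large networks it improves the cost by a vanishing fraction. Learning a threshold is therefore enough to approach the optimum of the fully observed MDP.

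Our constants are large, and we do not claim that the exponent $1/5$ or the dependence on $\eta$ is optimal. In particular, it remains open whether $c^{\rm thr}-c^*=O(\sqrt{\lambda\gamma_{\rm r}\gamma_{\rm h}})$ holds in every network. The proofs also rely on exponential service times.

## Appendix A. Proof of Theorems 5.1 and 5.2

In the appendices we normalize $\gamma_{\rm h}=1$ and write $R=\gamma_{\rm r}$.

Fix $t>0$. A *schedule* $\omega$ is a finite counting measure on $[0,t]$. Under $\mathbb E_\omega$, the network starts empty, has no capacity limit, and receives one job at each point of $\omega$. Coincident points are processed one at a time.

A *plan* $m$ is a finite measure on $[0,t]$. Under $\mathbb E_m$, the schedule is a Poisson process $\Omega$ with intensity $m$. We put
$$F(\omega)=\mathbb E_\omega|X_t|,\qquad\bar F(m)=\mathbb E_m|X_t|.$$

Let $L_t(\theta)$ be the value of $\bar F$ at the constant rate $\theta$. Then
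$$\liminf_{t\to\infty}L_t(\theta)\ge L(\theta).\tag{3}$$
For stable $\theta$ this is Fatou's lemma. For unstable $\theta$ it follows from the monotonicity of $L_t$ and the continuity of $L$.

We also use two bounds on a unit-rate Poisson process $\Pi$. For $\zeta=1-\delta\in(0,1)$,
$$\mathbb E\sup_{u\ge0}\big(\Pi(\zeta u)-u\big)\le\frac1\delta,\qquad\mathbb E\sup_{u\ge0}\big(\zeta u-\Pi(u)\big)\le\frac1\delta.\tag{4}$$
Indeed, $\zeta(e^\delta-1)\le\delta$ and $\delta\zeta+e^{-\delta}-1\le0$. So the exponential of $\delta$ times either process is a supermartingale, and each supremum exceeds $z$ with probability at most $e^{-\delta z}$.

### A.1 Inputs with a short description

Consider a non-anticipating input, and let $B(u)$ count the admissions in $(t-u,t]$. The following proposition bounds a selection bias by an entropy, as in [19].

**Proposition A.1.** *Let $b:[0,t]\to\mathbb R_+$ be a random nondecreasing right-continuous function with $\mathbb Eb(t)<\infty$. Suppose that $b$ takes countably many values and has Shannon entropy $H$. Suppose also that, for some random variable $Z\ge0$ and some $\theta>0$,*
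$$b(u)\le B(u)+Z\quad\text{and}\quad\mathbb Eb(u)\ge\theta u-2\qquad(0\le u\le t).$$
*Then, for every $\zeta\in(0,1)$,*
$$\mathbb E|X_t|\ge L_t(\zeta^2\theta)-2-\mathbb EZ-\frac{H+1}{1-\zeta}.$$

*Proof.* We may assume that $\mathbb E|X_t|$, $\mathbb EZ$ and $H$ are finite. For each possible value $b'$ of $b$, let $p(b')$ be its probability, and define a plan by $m_{b'}[t-u,t]=\zeta b'(u)$. With $Q$ as in Lemma B.4, put
$$V_{b'}=\zeta^{\,|X_t|+Q(m_{b'})-\bar F(\zeta m_{b'})}.$$
That lemma gives $\mathbb EV_{b'}\le1$. Therefore
$$\mathbb E\log V_b-H=\mathbb E\log\big(p(b)V_b\big)\le\log\sum_{b'}p(b')\,\mathbb EV_{b'}\le0.$$
Since $\log(1/\zeta)\ge1-\zeta$, we obtain
$$\mathbb E|X_t|\ge\mathbb E\bar F(\zeta m_b)-\mathbb EQ(m_b)-\frac H{1-\zeta}.$$

On $\{b=b'\}$ we have $B\ge b'-Z$. Hence (4) gives $Q(m_b)\le Z+1/(1-\zeta)$.

By Lemma B.2 and Jensen's inequality, $\mathbb E\bar F(\zeta m_b)\ge\bar F(\zeta\,\mathbb Em_b)$. Add an atom of mass $2$ at $t$ to the plan $\zeta\,\mathbb Em_b$. The resulting plan gives mass at least $\zeta^2\theta u$ to every interval $[t-u,t]$. The monotonicity and Lipschitz properties in Lemma B.2 now give $\bar F(\zeta\,\mathbb Em_b)\ge L_t(\zeta^2\theta)-2$. ∎

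### A.2 Proof of Theorem 5.2

*Part (a).* Run $\pi$ in its stationary regime on the whole time axis. Write $r=r^\pi$, which lies in $(0,\lambda]$, and set $\zeta=1-\varepsilon/3$. We may assume that $(1-\varepsilon)\lambda>(1+\eta)r$.

Let $J(u)$ count the rejections in $(t-u,t]$. The numbers $\alpha_k=\lambda J(k/\lambda)/(rk)$ are the averages of a nonnegative stationary sequence with mean $1$. Apply Lemma C.1 for $k\le\lambda t+1$, and define
$$J^+(u)=\frac{rk}{\lambda}\,\alpha_k^+\qquad\text{for }\frac{k-1}\lambda\le u<\frac k\lambda.$$
Then $J^+\ge J$ and $\mathbb EJ^+(u)\le(1+\eta)ru+2$. Put
$$b(u)=\sup_{s\le u}\ \max\{0,\zeta\lambda s-J^+(s)\},\qquad Z=\sup_{s\ge0}\big(\zeta\lambda s-B(s)-J(s)\big).$$

The process $B+J$ counts all arrivals backwards in time, so it is Poisson with rate $\lambda$. Thus $\mathbb EZ\le3/\varepsilon$ by (4). Since $B$ is nondecreasing, $b\le B+Z$. Also $\mathbb Eb(u)\ge\theta u-2$, with $\theta=\zeta\lambda-(1+\eta)r$. Finally, $b$ is a function of $\alpha^+$, so its entropy is $H=O(\eta^{-2}\log(2/\eta))$, uniformly in $t$.

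Proposition A.1 gives
$$\ell^\pi\ge L_t(\zeta^2\theta)-2-3(H+2)/\varepsilon.$$
Moreover $\zeta^2\theta\ge(1-\varepsilon)\lambda-(1+\eta)r$. Let $t\to\infty$ and use (3).

*Part (b).* Apply Lemma C.1, with $\eta/3$ in place of $\eta$, to $\alpha_k=B(k/\theta)/k$. Put $b(u)=\max_{1\le k\le\theta u}k\alpha_k^-$, where an empty maximum is $0$. Then $b\le B$ and $\mathbb Eb(u)\ge(1-\eta/3)\theta u-1$. Apply Proposition A.1 with $Z=0$ and $\zeta=1-\eta/3$. Conclude by (3) and $(1-\eta/3)^3\ge1-\eta$. ∎

### A.3 Proof of Theorem 5.1(ii)

From now on, $\pi$ is an optimal policy, $\ell=\ell^\pi$ and $r=r^\pi$.

Put $\varepsilon=\sqrt{h(\eta)/(\lambda R)}$. If $\varepsilon>1$, then threshold $0$ costs $\lambda R\le\sqrt{h(\eta)\lambda R}$. Otherwise, apply Lemma 3.1 with $\theta=\max\{0,(1-\varepsilon)\lambda-(1+\eta)r\}$. By Theorem 5.2(a),
$$c^{\rm thr}\le\ell+\frac{h(\eta)}\varepsilon+R\big(\varepsilon\lambda+(1+\eta)r\big)\le(1+\eta)c^*+2\sqrt{h(\eta)\lambda R}.\qquad∎$$

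### A.4 Proof of Theorem 5.1(i)

By Lemma 3.1, we have $c^{\rm thr}\le\kappa c^*$ for $\kappa\ge1$ as soon as some $\theta\in[0,\lambda]$ satisfies
$$L(\theta)\le\kappa\ell,\qquad\lambda-\theta\le\kappa r.\tag{5}$$

Flow balance gives $\mathbb P(X_i>0)=(\lambda-r)d_i$, so $\sum_i(\lambda-r)d_i\le\ell$. In particular $(\lambda-r)d_{\max}\le\ell/M$. By (1),
$$L(\lambda-r)\le\frac{\ell}{1-\ell/M}\qquad\text{if }\ell<M.\tag{6}$$

**Step 1: a universal factor.** If $\ell\le1/2$, then (6) gives (5) with $\kappa=2$. Assume that $\ell>1/2$, and put $\rho=\min\{1,\lambda d_{\max}\}$. We claim that
$$1-\rho+\frac r\lambda\ge\frac1{8\ell}.\tag{7}$$

Number the stations so that station 1 is a bottleneck. Let $\psi_i$ be the probability that a job at $i$ visits station 1 before leaving, with $\psi_1=1$ and $\psi_0=0$. Put $p=\sum_jP_{0j}\psi_j$ and $q=1-\sum_jP_{1j}\psi_j$, so that $v_1=p/q$.

Given the stationary state $X$, mark each job at station $i$ independently with probability $\psi_i$. Let $Y$ be the number of marked jobs. Consider the function $x\mapsto\mathbb P(Y>k\mid X=x)$. Averaged over the routing, its change is:

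- $0$ at a service completion at a station $i\ne1$;
- $p\,\mathbb P(Y=k\mid X=x)$ at an admission;
- $-q\,\mathbb P(Y=k+1\mid X=x)$ at a service completion at station 1.

Stationarity therefore gives
$$\lambda p\,\mathbb P(Y=k,\pi(X)=1)=\mu_1q\,\mathbb P(Y=k+1,X_1>0).$$
Write $y_k=\mathbb P(Y=k)$ and $z_k=\mathbb P(Y=k,\pi(X)=0)$. Then $y_{k+1}\ge\rho(y_k-z_k)$, and hence $y_k-y_{k+1}\le(1-\rho)y_k+z_k$. Summing from any index onwards, and using $\sum_kz_k=r/\lambda$, gives $\max_ky_k\le1-\rho+r/\lambda$.

On the other hand, $\mathbb P(Y\le2\ell)\ge1/2$, and $[0,2\ell]$ contains at most $4\ell$ integers. This proves (7).

Now put $\varepsilon=1/(16\ell)\le1/8$ and $\theta'=\max\{0,(1-\varepsilon)\lambda-2r\}$. Theorem 5.2(a) with $\eta=1$ gives $L(\theta')\le(1+16h(1))\ell$.

- If $r\ge\varepsilon\lambda$, then $\lambda-\theta'\le3r$. We take $\theta=\theta'$.
- If $r<\varepsilon\lambda$, then (7) gives $1-\lambda d_i\ge\varepsilon$ for all $i$. Also $\theta'\ge(1-3\varepsilon)\lambda\ge5\lambda/8$. Hence $1-\theta'd_i\le4(1-\lambda d_i)$, and (1) gives $L(\lambda)\le7L(\theta')$. We take $\theta=\lambda$.

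Thus (5) always holds with $\kappa_0=7(1+16h(1))$.

**Step 2: many bottlenecks.** Put $\eta=C_1(\log(2M)/M)^{1/5}$, where $C_1\ge2$ and $C_1^5\ge3C_0$. If $\eta>1/2$, then $\kappa_0\le1+2\kappa_0\eta$, and Step 1 suffices.

Assume that $\eta\le1/2$, and write $h=h(\eta)$. Since $\eta\ge1/M$, we have $3h\le\eta^3M$. We prove (5) with $\kappa=(1+\eta)/(1-\eta)\le1+4\eta$.

If $\ell\le\eta M$, this follows from (6). Otherwise put
$$\varepsilon=\frac h{\eta\ell}\le\eta,\qquad\theta=\max\Big\{0,\lambda-\frac{1+\eta}{1-\varepsilon}\,r\Big\},\qquad\theta'=(1-\varepsilon)\theta.$$
Then $\lambda-\theta\le\kappa r$, and Theorem 5.2(a) gives $L(\theta')\le(1+\eta)\ell$.

Keeping only the $M$ bottlenecks in (1) yields $1/(1-\theta'd_{\max})\le1+2\ell/M$. Hence, for every $i$,
$$\frac\varepsilon{1-\theta'd_i}\le\frac h{\eta\ell}+\frac{2h}{\eta M}\le\frac{3h}{\eta^2M}\le\eta.$$
It follows that
$$L(\theta)=\sum_i\frac{\theta'd_i}{1-\theta'd_i-\varepsilon}\le\frac{L(\theta')}{1-\eta}\le\kappa\ell.\qquad∎$$

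## Appendix B. Lemmas on the network dynamics

Let $e_1,\dots,e_N$ be the unit vectors, and set $e_0=0$. For $f:\mathbb N^N\to\mathbb R$ and $1\le i\le N$, define
$$D_if(x)=f(x+e_i)-\sum_{j=0}^NP_{ij}f(x+e_j),\qquad Af(x)=\sum_{j=1}^NP_{0j}f(x+e_j).$$
The operator $A$ describes one admission. The generator of the network without admissions is
$$Gf(x)=-\sum_i\mu_i(x_i)D_if(x-e_i).$$
It acts on each finite set $\{|x|\le n\}$.

Put $\beta_i(x)=\mu_i(x_i+1)-\mu_i(x_i)\ge0$. For $j\ge1$,
$$(Gf)(x+e_j)=G[f(\cdot+e_j)](x)-\beta_j(x)D_jf(x).\tag{8}$$
This is the usual second-class particle representation. A network with one extra job can be written as $Y+e_I$. Here $Y$ is the network without that job, and the extra job moves from $I=i$ to $j$ at rate $\beta_i(Y)P_{ij}$.

### B.1 Monotonicity and convexity

Let $\mathcal C$ be the cone of functions $f$ with $D_if\ge0$ for all $i$. It contains $|x|$ and $-\zeta^{|x|}$ for $\zeta\in(0,1)$. The first lemma is an operator form of the classical monotonicity of Jackson networks [20].

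**Lemma B.1.** *Let $f\in\mathcal C$, $s\ge0$ and $q\in\mathbb N$. Then $Af$ and $e^{sG}f$ belong to $\mathcal C$, and*
$$f(x+e_i)\ge f(x),\qquad GA^qf\ge A^qGf,\qquad e^{sG}Af\ge Ae^{sG}f.$$

*Proof.* The operator $A$ commutes with each $D_i$, so it preserves $\mathcal C$. From (8),
$$D_iGf=GD_if-\beta_iD_if+\sum_{j\ge1}P_{ij}\beta_jD_jf,\qquad(GA-AG)f=\sum_{j\ge1}P_{0j}\beta_jD_jf.\tag{9}$$
By the first identity, the numbers $D_ie^{sG}f(x)$ with $|x|\le n$ solve a linear differential system with nonnegative off-diagonal coefficients. They therefore remain nonnegative.

Let $\bar P$ be the restriction of $P$ to $\{1,\dots,N\}$. The vector $g_i=f(x+e_i)-f(x)$ satisfies $(I-\bar P)g\ge0$. Since $(I-\bar P)^{-1}\ge0$, we get $g\ge0$.

The last two inequalities follow from the second identity in (9). For the first of them, use $GA^q-A^qG=\sum_{l<q}A^l(GA-AG)A^{q-1-l}$. For the other, differentiate $e^{uG}Ae^{(s-u)G}f$ in $u$. ∎

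The next auxiliary lemma is in the tradition of Ross's conjecture [21]. A similar positive semidefinite Hessian appears in the Poisson rounding of matroid rank functions [22].

**Lemma B.2.** *The functional $\bar F$ is convex, and $|\bar F(m)-\bar F(m')|\le|m-m'|([0,t])$. If $m[t-u,t]\ge m'[t-u,t]$ for all $u$, then $\bar F(m)\ge\bar F(m')$.*

*Proof.* By (8), adding a point to $\omega$ increases $F$ by an amount in $[0,1]$. This gives the Lipschitz bound. By Lemma B.1, postponing a point cannot decrease $F$. Build both Poisson processes backwards from $t$, as time changes of the same unit-rate process. This proves the monotonicity.

Along a segment of plans with direction $\sigma$, termwise differentiation of the Poisson expansion shows that the second derivative of $\bar F$ is $\mathbb E\iint K_\Omega(s,s')\,\sigma(ds)\sigma(ds')$, where
$$K_\omega(s,s')=F(\omega+\delta_s+\delta_{s'})-F(\omega+\delta_s)-F(\omega+\delta_{s'})+F(\omega).$$
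It suffices to show that $K_\omega$ is a positive semidefinite kernel.

Let $Y$ be the network with schedule $\omega$. Given $Y$, let $I$ and $I'$ be independent extra jobs that enter at times $s$ and $s'$. Put $\tilde X=Y+e_I+e_{I'}$. Then
$$\mathbb E|\tilde X_t|=F(\omega+\delta_s)+F(\omega+\delta_{s'})-F(\omega).$$
The process $\tilde X$ moves like the network with schedule $\omega+\delta_s+\delta_{s'}$, with one exception. When $I=I'=i$, station $i$ has the excess rate $\beta_i(Y)-\beta_i(Y+e_i)\ge0$.

Let $f_u(x)=\mathbb E_\omega[|X_t|\mid X_u=x]$, which belongs to $\mathcal C$. Let $p_i^s(u)=\mathbb P(I_u=i\mid Y)$, with $p_i^s(u)=0$ for $u<s$. Dynkin's formula for $f_u(\tilde X_u)$ on $[\max(s,s'),t]$ gives
$$K_\omega(s,s')=\mathbb E\int_0^t\sum_{i=1}^N\big[\beta_i(Y_u)-\beta_i(Y_u+e_i)\big]\,D_if_u(Y_u+e_i)\,p_i^s(u)\,p_i^{s'}(u)\,du.$$
This is a nonnegative mixture of positive semidefinite kernels of rank one. ∎

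### B.2 Lower tail of the population

For a schedule $\omega$ and $\zeta\in(0,1)$, put
$$\Phi(\omega)=\mathbb E_\omega\zeta^{|X_t|},\qquad\varphi_s(x)=\mathbb E_\omega\big[\zeta^{|X_t|}\mid X_s=x\big].$$
Between points of $\omega$ we have $(\partial_s+G)\varphi_s=0$. At each point, $\varphi_{s-}=A\varphi_s$. Lemma B.1 gives $-\varphi_s\in\mathcal C$, and (8) gives $\varphi_s(x+e_i)\ge\zeta\varphi_s(x)$.

The next proof is a variant of Herbst's entropy argument. It uses two facts about a Poisson process $\Omega$ of intensity $m$. The first is the Mecke formula [23]:
$$\mathbb E\sum_{s\in\Omega}g(s,\Omega)=\int\mathbb Eg(s,\Omega+\delta_s)\,m(ds).$$
The second is Wu's inequality [24]. For a positive bounded functional $\Phi$, writing $\Phi=\Phi(\Omega)$ and $\Phi^s=\Phi(\Omega+\delta_s)$,
$$\mathbb E[\Phi\log\Phi]-\mathbb E\Phi\,\log\mathbb E\Phi\le\int\mathbb E\Big[\Phi^s\log\frac{\Phi^s}\Phi-\Phi^s+\Phi\Big]\,m(ds).\tag{10}$$

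**Lemma B.3.** *For every plan $m$ and every $\zeta\in(0,1)$,*
$$\mathbb E_m\zeta^{|X_t|}\le\exp\Big(-\frac{1-\zeta}\zeta\,\bar F(\zeta m)\Big)\le\zeta^{\bar F(\zeta m)}.$$

*Proof.* The function $\Gamma(a,b)=a\log(a/b)+\zeta(b-a)$ is jointly convex and vanishes when $a=b$. For a positive function $\varphi$, define
$$U[\varphi](x)=\sum_ix_i\,\Gamma\big(\varphi(x),\varphi(x-e_i)\big)-\varphi(x)\log\varphi(x).$$
The sum has one term for each job. We follow $U[\varphi_s](X_s)$ under a fixed schedule $\omega$.

*Between admissions.* We claim that $(\partial_s+G)U[\varphi_s]\ge0$. Fix $x$, put $a=\varphi_s(x)$, and let $\Gamma_1^i,\Gamma_2^i$ be the partial derivatives of $\Gamma$ at $(a,\varphi_s(x-e_i))$. Note that
$$\Gamma_2^i=\zeta-a/\varphi_s(x-e_i)\le0.$$

Consider a transition to $x'=x-e_k+e_j$, and put $a'=\varphi_s(x')$. The term of the moving job becomes $\Gamma(a',\varphi_s(x-e_k))$. This is also correct when $j=0$, since the value is then $0$. So this term changes by exactly
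$$\Gamma_1^k\,(a'-a)+\big[a'\log(a'/a)-a'+a\big].$$
There are $x_i-\mathbf 1_{i=k}$ other jobs at station $i$. By convexity, each of their terms changes by at least
$$\Gamma_1^i\,(a'-a)+\Gamma_2^i\,\big(\varphi_s(x'-e_i)-\varphi_s(x-e_i)\big).$$

Multiply by the rate $\mu_k(x_k)P_{kj}$, sum over $k$ and $j$, and add the time derivative. The terms in $\Gamma_1^i$ cancel, because $(\partial_s+G)\varphi_s(x)=0$. The square brackets add up to $(\partial_s+G)(\varphi_s\log\varphi_s)(x)$, which cancels the contribution of the last term of $U$.

In the terms in $\Gamma_2^i$, substitute $\partial_s\varphi_s(x-e_i)=-G\varphi_s(x-e_i)$. The contributions of $k\ne i$ then cancel, and we are left with
$$(\partial_s+G)U[\varphi_s](x)\ge\sum_{i:\,x_i\ge2}\Gamma_2^i\,\big[x_i\mu_i(x_i-1)-(x_i-1)\mu_i(x_i)\big]\,D_i\varphi_s(x-2e_i).$$
The middle factor is nonnegative by concavity of $\mu_i$. The other two factors are nonpositive. This proves the claim.

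*At an admission.* Apply Jensen's inequality to the terms of the jobs already present. The remaining part, $\Gamma(a,b)-a\log a$, is affine in $a$. Hence
$$AU[\varphi]\ge U[A\varphi]+\Gamma(A\varphi,\varphi).$$
At the state just before the admission at time $s$, the means of $A\varphi_s$ and $\varphi_s$ are $\Phi(\omega)$ and $\Phi(\omega-\delta_s)$. By Jensen's inequality, the expected increase is at least $\Gamma(\Phi(\omega),\Phi(\omega-\delta_s))$.

*Summing up.* Initially $U=-\Phi\log\Phi$. At time $t$, $U=(1-\zeta)|X_t|\zeta^{|X_t|}$. Therefore
$$(1-\zeta)\,\mathbb E_\omega\big[|X_t|\zeta^{|X_t|}\big]\ge-\Phi(\omega)\log\Phi(\omega)+\sum_{s\in\omega}\Gamma\big(\Phi(\omega),\Phi(\omega-\delta_s)\big).$$

Put $\Psi(\zeta,y)=\mathbb E_{ym}\zeta^{|X_t|}$, which is smooth in both variables. Average the last inequality over a Poisson schedule of intensity $ym$. Use the Mecke formula, inequality (10), and the identity
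$$\Gamma(a,b)=\big[a\log(a/b)-a+b\big]+(1-\zeta)(a-b).$$
Since $\partial_y\Psi=\int\mathbb E[\Phi^s-\Phi]\,m(ds)$, we obtain
$$(1-\zeta)\big(\zeta\,\partial_\zeta\Psi-y\,\partial_y\Psi\big)\ge-\Psi\log\Psi.$$

For $g(\zeta)=-\log\Psi(\zeta,1/\zeta)$, this reads $g+\zeta(1-\zeta)g'\le0$. So $\zeta g(\zeta)/(1-\zeta)$ is nonincreasing on $(0,1)$. Its limit at $1$ is $-g'(1)=\bar F(m)$. Hence $g(\zeta)\ge\frac{1-\zeta}\zeta\bar F(m)$.

Replacing $m$ by $\zeta m$ gives the first inequality of the lemma. The second follows from $\log(1/\zeta)\le(1-\zeta)/\zeta$. ∎

### B.3 Feedback

Consider any non-anticipating input and any initial state. Let $B(u)$ count the admissions in $(t-u,t]$. For a plan $m$, let $\Omega$ be an independent Poisson process of intensity $m$, and put
$$Q(m)=\mathbb E\Big[\sup_{0\le u\le t}\max\{0,\Omega[t-u,t]-B(u)\}\ \Big|\ B\Big].$$

**Lemma B.4.** *For every $\zeta\in(0,1)$, we have $\mathbb E\,\zeta^{|X_t|+Q(m)}\le\zeta^{\bar F(\zeta m)}$.*

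*Proof.* Fix a schedule $\omega$. Define a counter $q_s$, initially $0$. It increases by one at each point of $\omega$. It decreases by one at each actual admission, provided it is positive. In case of a tie, points of $\omega$ are processed first. Lindley's formula gives
$$q_t\le\sup_u\max\{0,\omega[t-u,t]-B(u)\}.$$

The bounded process $(A^{q_s}\varphi_s)(X_s)$ is a supermartingale. To check this, apply Lemma B.1 to $-\varphi_s$:

- Between admissions and points of $\omega$, its drift is $(GA^q-A^qG)\varphi_s\le0$.
- At a point of $\omega$, it does not change, because $\varphi_{s-}=A\varphi_s$.
- At an admission with $q\ge1$, its conditional mean does not change.
- At an admission with $q=0$, its conditional mean becomes $A\varphi_s\le\varphi_s$.

Its initial value is at most $\Phi(\omega)$, since $\varphi$ is largest at the empty state. Hence $\mathbb E\zeta^{|X_t|+q_t}\le\Phi(\omega)$.

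Now average over $\omega=\Omega$, and apply Jensen's inequality conditionally on the controlled trajectory. Lemma B.3 completes the proof. ∎

## Appendix C. Describing ergodic averages with bounded entropy

Let $(\xi_k)$ be a nonnegative stationary sequence with mean $1$, and put $\alpha_k=(\xi_1+\dots+\xi_k)/k$. We use two classical facts.

- The maximal ergodic inequality: $\mathbb P(\sup_k\alpha_k>z)\le1/z$.
- Bishop's inequality [25]: for $0\le z<z'$, the expected number of passages of $(\alpha_k)$ from below $z$ to above $z'$ is at most $\mathbb E\max\{0,\xi_1-z\}/(z'-z)$. This is at most $1/(z'-z)$.

**Lemma C.1.** *For every $\eta\in(0,1]$ and every $K$, there are random sequences $(\alpha_k^-)_{k\le K}$ and $(\alpha_k^+)_{k\le K}$ such that*
$$0\le\alpha_k^-\le\alpha_k\le\alpha_k^+,\qquad\mathbb E[\alpha_k^+-\alpha_k^-]\le\eta.$$
*Each sequence takes countably many values and has entropy at most $C_2\eta^{-2}\log(2/\eta)$, where $C_2$ is universal.*

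*Proof.* Put $\delta=\eta/20$, $z_j=(1+\delta)^j-1$ and $g_j=z_{j+1}-z_j=\delta(1+\delta)^j$. For $j\ge1$, define a binary sequence by $\chi_j(0)=0$ and
$$\chi_j(k)=\begin{cases}1&\text{if }\alpha_k>z_{j+1},\\0&\text{if }\alpha_k<z_j,\\\chi_j(k-1)&\text{otherwise.}\end{cases}$$
The first run of ones requires $\sup_k\alpha_k>z_{j+1}$, and every later run requires an upcrossing. So the expected number of runs of ones is at most $1/z_{j+1}+1/g_j\le2/g_j$.

*Coarsening time.* Let $\nu_j(k)\le4/g_j$ be the expected number of changes of $\chi_j$ up to index $k$. Put $n_j=\lceil j^2/\delta\rceil$, and group the indices $k\le K$ by the value of $\lfloor n_jg_j\nu_j(k)/4\rfloor$. This gives at most $n_j+1$ deterministic intervals. On each of them, $\chi_j$ fails to be constant with probability at most $4/(n_jg_j)$.

Let $\chi_j^-(k)$ and $\chi_j^+(k)$ be the minimum and maximum of $\chi_j$ on the interval containing $k$. Define
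$$\alpha_k^-=\sum_{j\ge1}g_{j-1}\chi_j^-(k),\qquad\alpha_k^+=z_2+\sum_{j\ge1}g_{j+1}\chi_j^+(k).$$
Almost surely only finitely many $\chi_j$ are nonzero, so these sequences take countably many values.

*Accuracy.* Since $\mathbf 1\{\alpha_k>z_{j+1}\}\le\chi_j(k)\le\mathbf 1\{\alpha_k\ge z_j\}$, telescoping gives $\alpha_k^-\le\alpha_k\le\alpha_k^+$. Moreover,
$$\alpha_k^+-\alpha_k^-=z_2(1+\alpha_k^-)+\sum_jg_{j+1}\big(\chi_j^+(k)-\chi_j^-(k)\big).$$
As $z_2\le3\delta$, the mean of this difference is at most $6\delta+\sum_j8/n_j\le20\delta$.

*Entropy.* Taking minima or maxima over intervals does not increase the number of runs of ones. So $\chi_j^\pm$ is determined by at most $n_j+1$ change indicators, whose means sum to at most $4/g_j$.

For every $q>0$, an indicator with mean $p$ has entropy at most $p\log(e/p)\le p\log(1/q)+q$. Take $q=1/((n_j+1)j^2)$. The entropy of $\chi_j^\pm$ is then at most
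$$\frac4{g_j}\log\frac{2j^4}\delta+\frac1{j^2}.$$
The weights $\delta^2/g_j$, $j\ge1$, form a probability distribution with mean at most $2/\delta$. By Jensen's inequality, the sum of these entropies is at most $4\delta^{-2}\log(32/\delta^5)+2$. ∎

## Appendix D. Properties of the aggregated MDP

**Lemma D.1.** *Let $f_t(x)$ be the expected number of admissions in $[0,t]$ under threshold $K$, starting from a state $x$ with $|x|\le K$. No controller that keeps $|X|\le K$ admits more jobs in expectation. Moreover,*
$$f_t(0)\ge\theta_Kt,\qquad|f_t(x)-\theta_Kt|\le\lambda K\tau.$$

*Proof.* Regard the $K-|x|$ free slots as jobs at a station $0$ with rate $\mu_0(n)=\lambda\mathbf 1_{n>0}$. In this paragraph, $e_0$ is the unit vector of that station, and $D_i$, $\beta_i$, $G$ refer to the resulting closed network. We have $\partial_tf_t=Gf_t+\mu_0(x_0)$. As in (9), the functions $u_i=D_if_t-\mathbf 1_{i=0}$ satisfy
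$$\partial_tu_i=Gu_i-\beta_iu_i+\sum_{j=0}^NP_{ij}\beta_ju_j.$$
They start nonpositive, so they remain nonpositive.

The inequality $u_0\le0$ says that admitting is at least as good as rejecting. Thus $f_t$ solves the optimality equation for the expected number of admissions. As in Lemma B.1, the inequalities $u_i\le0$ for $i\ge1$ show that replacing a job by a free slot cannot decrease $f_t$. Hence $f_t(x)\le f_t(0)$.

Let $\tau_i\le\tau$ be the expected exit time of a lone job starting at $i$. Without admissions, $\sum_{i\ge1}x_i\tau_i$ has drift $-\sum_{i\ge1}\mu_i(x_i)/\mu_i(1)\le-1$ until the network is empty. So draining takes expected time at most $K\tau$. Comparing with the controller that first drains and then uses threshold $K$ gives $f_t(x)\ge f_t(0)-\lambda K\tau$.

The stationary mean of $f_t$ is $\theta_Kt$, and both bounds follow. ∎

**Proof of Lemma 3.1.** We may assume that $L(\theta)<\infty$ and, by continuity, that $z=\theta/\lambda<1$. Under Poisson input of rate $\theta$, the law of $|X|$ is proportional to
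$$z^sw_s=\sum_{K\ge s}(1-z)z^Kw_s.$$
It is therefore a mixture of the threshold laws over all $K\ge0$. The mean population and the throughput $\mathbb E\bar\mu(|X|)$ are linear in this law. Hence, for every $R'\ge0$,
$$\inf_{K\ge0}(\ell_K+R'r_K)\le L(\theta)+R'(\lambda-\theta).\tag{11}$$

It remains to enforce $K\le S$. Both $\ell_K$ and $\theta_K$ increase with $K$, and (2) gives
$$\varrho_K:=\frac{\ell_{K+1}-\ell_K}{r_K-r_{K+1}}=\frac{\sum_{k=0}^KW_k}{\sum_{k=0}^KW_k\,\big(\bar\mu(k+1)-\bar\mu(k)\big)}.$$
By concavity of $\bar\mu$, the sequence $\varrho_K$ is nondecreasing.

Take $R'=\min\{R,\varrho_S\}$. The increments of $K\mapsto\ell_K+R'r_K$ have the sign of $\varrho_K-R'$. So the infimum in (11) is attained at some $K\le S$, and at $K=S$ if $R'<R$. For this $K$,
$$c^{\rm thr}\le\ell_K+R'r_K+(R-R')r_S\le L(\theta)+R'(\lambda-\theta)+(R-R')r^\pi.$$
The last step uses $r_S\le r^\pi$, which follows from Lemma D.1. ∎

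**Proof of Proposition 4.1.** We first show that
$$\min_{K\le S}(K+Rr_K)\le c^{\rm thr}+2\sqrt{\lambda R}.\tag{12}$$
If $\lambda R\le1$, take $K=0$. Otherwise put $\varepsilon=(\lambda R)^{-1/2}$. By (2) and the monotonicity of $\theta_K$,
$$K+1-\ell_K=\sum_{j=0}^K\frac{W_{K-j}}{W_K}\le\sum_{j\ge0}\Big(\frac{\theta_K}\lambda\Big)^j=\frac\lambda{r_K}.$$
Let $K^*$ be the best threshold, and let $K'$ be the largest index at most $K^*$ with $r_{K'}\ge\varepsilon\lambda$. Then $K=\min\{K'+1,K^*\}$ satisfies $K\le\ell_{K^*}+1/\varepsilon$ and $r_K\le r_{K^*}+\varepsilon\lambda$. This proves (12).

Next, split the trial of threshold $K$ into $n=\lceil\lambda T_0\rceil$ equal blocks. Let $\xi_k$ be the number of admissions in block $k$ minus $\theta_KT_0/n$. Admissions are bounded by Poisson arrivals, so $\mathbb E\xi_k^2\le3$ and $\mathbb E|\xi_k|\le2$. By Lemma D.1, the conditional mean of $\sum_{l>k}\xi_l$ at the end of block $k$ is at most $\lambda S\tau$ in absolute value. Expanding the square gives
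$$\mathbb E(a_K-\theta_KT_0)^2\le n(3+4\lambda S\tau).$$
Consequently,
$$\Delta:=\mathbb E\max_K\Big|\frac{a_K}{T_0}-\theta_K\Big|\le\frac{\sqrt{Sn(3+4\lambda S\tau)}}{T_0}.$$

Exploration lasts at most $S(T_0+S\tau)$ in expectation, at a cost rate of at most $\lambda R+S$. The final phase starts from the empty state. By Lemma D.1, its conditional expected cost is at most $T(\hat K+Rr_{\hat K})$. Using (12) and the choice of $\hat K$,
$$\mathbb E\,{\rm Cost}(T)\le(\lambda R+S)\,S(T_0+S\tau)+T\big(c^{\rm thr}+2\sqrt{\lambda R}+2R\Delta\big).$$
Taking $T_0=T^{2/3}$ completes the proof. ∎
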